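# A sharp threshold for interpreting directed acyclic graph autoregressive (DAGAR) models under arbitrary orderings

Claude

*Autonomous unpublished manuscript*

## Abstract

The DAGAR model is a Gaussian prior for areal data, built from a graph, an ordering of its vertices and a parameter $\rho$. On suitably ordered trees and square grids it has unit variances and neighbor correlation $\rho$. We ask how much of this survives for general graphs and orderings. Over all ordered graphs of maximum degree at most $\Delta\ge5$, the variances are uniformly bounded if and only if $\rho<\rho_\Delta=\lfloor(\Delta-2)^2/4\rfloor^{-1/2}$. Below this threshold, covariances decay exponentially and every limit of the average neighbor correlation is an analytic function of $\rho$. Above it, every continuous function with values in $[2/\Delta,1]$ is such a limit. For the regular hexagonal map the threshold is $1/2$. As this map grows, every continuous function from $(1/2,1)$ to $[1/3,1]$ arises as a limit through the choice of ordering alone, while under the coordinate ordering the limit is one for all $\rho\ge1/2$. The results concern the prior, and the constructions use large graphs with diverging variances.

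**Keywords:** Areal data, Directed acyclic graphs, Numerical radius, Ordering, Spatial autoregression

## 1 Introduction

Disease counts reported by county or district are usually analyzed with one Gaussian random effect per region. The regions form the vertices of a graph, and shared borders form its edges. The proper conditional autoregressive (CAR) model (Besag, 1974) gives the effects a precision matrix proportional to $D-\rho A$, where $A$ is the adjacency matrix and $D$ is the diagonal matrix of degrees. Wall (2004) showed that $\rho$ is a poor guide to the resulting correlations. Martellosio (2006) and Assunção and Krainski (2009) explained such behavior through the walks of the graph.

Datta et al. (2019) introduced the DAGAR model to address this difficulty. The regions are ordered, and each effect is regressed on its earlier neighbors. They proved that suitable orderings of trees and square grids give unit variances and correlation $\rho$ across every edge. For the state map of the United States, they computed the average neighbor correlation and found it much closer to $\rho$ than under the CAR model. For paths and grids, they also measured the effect of the ordering on the precision matrix in Frobenius norm. The model has since been reviewed by Datta (2021) and extended to several diseases by Gao et al. (2021). We know of no published bound on its variances or correlations that is uniform over large general graphs and their orderings.

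Two other lines of work are relevant. Unilateral lattice autoregressions with constant coefficients go back to Whittle (1954), and their stationarity conditions and autocorrelations are known in the first-order case (Basu and Reinsel, 1993). That theory relies on translation invariance, which a general ordering destroys. Guinness (2018) showed that the ordering affects the accuracy of sparse Cholesky approximations to a Gaussian process. There the coefficients come from a target covariance, whereas DAGAR coefficients depend only on the number of earlier neighbors.

We find the exact range of $\rho$ in which the model is stable for all orderings of all graphs with a given degree bound. We also give a sufficient condition in terms of the largest eigenvalue of $A$. Within the stable range, the covariances depend only weakly on distant parts of the ordering. Beyond it, we construct ordered graphs whose average neighbor correlation follows any prescribed continuous curve that stays above a fixed floor. The curve can decrease or oscillate. The construction can be carried out on a regular hexagonal map by changing only the ordering.

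## 2 Model

### 2.1 Directed acyclic graph autoregressions

Let $G$ be a finite simple graph and $\pi$ an ordering of its vertices. Direct each edge from its earlier to its later end. The earlier neighbors of $i$ are its *parents*, and they form a set $N(i)$ of size $n(i)$. For $0<\rho<1$, the DAGAR model with unit scale is

$$
w_i=b_{n(i)}\sum_{j\in N(i)}w_j+\epsilon_i,\qquad
b_n=\frac{\rho}{1+(n-1)\rho^2},\qquad
\sigma_n^2=\frac{1-\rho^2}{1+(n-1)\rho^2},\tag{1}
$$

where the $\epsilon_i$ are independent centered Gaussian variables with variances $\sigma^2_{n(i)}$. We write this as $w=Bw+\epsilon$. The model depends on $\pi$ only through the directions of the edges.

The total weight that a vertex gives to its $n$ parents is $s_n=nb_n$. We use these formulas for all real $n>0$. They give

$$
1-s_n=\frac{(1-\rho)\{1-(n-1)\rho\}}{1+(n-1)\rho^2}.\tag{2}
$$

The tree and grid orderings of Datta et al. (2019) have $n(i)\le2$, so their total weights are less than one. A vertex with three parents has total weight greater than one once $\rho>1/2$.

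If $G$ has $e\ge1$ edges, its *correlation curve* is

$$
c_{G,\pi}(\rho)=\frac1e\sum_{\text{edges }\{i,j\}}\operatorname{corr}(w_i,w_j).
$$

This is the summary displayed in Figure 1 of Datta et al. (2019).

### 2.2 Stability under all orderings

An ordering can give a vertex of degree $\Delta$ as many as $\Delta$ parents. Requiring every total weight to be less than one therefore guarantees stability only for $\rho<1/(\Delta-1)$. However, a vertex with many parents has few children, and the true range is about twice as long. Define

$$
\rho_\Delta=\left\lfloor(\Delta-2)^2/4\right\rfloor^{-1/2}\quad(\Delta\ge5),\qquad \rho_\Delta=1\quad(\Delta\le4).
$$

For example, $\rho_5=1/\sqrt2$, $\rho_6=1/2$ and $\rho_8=1/3$. Let $\lambda(G)$ be the largest eigenvalue of $A$.

**Theorem 1.** *Assume one of the following.*

*(i) For some $\lambda>0$, we have $\lambda(G)\le\lambda$ and $(\lambda-2)\rho<2$. Put $\theta=s_{\lambda/2}$ and $C=2$.*

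*(ii) For some integer $\Delta\ge2$, all degrees are at most $\Delta$ and $\rho<\rho_\Delta$. Put $\theta=(s_{\lfloor\Delta/2\rfloor}s_{\lceil\Delta/2\rceil})^{1/2}$ and $C=\Delta$.*

*Then $\theta<1$. For every ordering and all vertices $i,j$ at distance $d\ge0$,*

$$
0\le\operatorname{cov}(w_i,w_j)\le\frac{C^2(d+1)\theta^d}{(1-\theta)^2}.\tag{3}
$$

*Suppose further that two orderings give the same direction to every edge with an end at distance less than $r$ from $\{i,j\}$. Then their values of $\operatorname{cov}(w_i,w_j)$ differ by at most $C^2(r+1)\theta^r/(1-\theta)^2$.*

All proofs are in the Appendix. Taking $d=0$ bounds the variances. In particular, for each $\rho<1$ they are bounded over all orderings of all square grids. The next result shows that the degree condition is exact.

**Theorem 2.** *(a) Let $\Delta\ge5$. There is a sequence of connected ordered graphs with degrees at most $\Delta$ whose largest variance diverges for every $\rho\in[\rho_\Delta,1)$. The growth is at least linear in the number of vertices at $\rho=\rho_\Delta$, and exponential for $\rho>\rho_\Delta$.*

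*(b) For every $\lambda>4$ there is $\rho_0<1$ such that, for each $\rho\in(\rho_0,1)$, the variances are unbounded over ordered graphs with $\lambda(G)\le\lambda$.*

Since $\lambda(G)\le\Delta$, part (a) also shows that condition (i) is exact when $\lambda\ge6$ is an even integer. By part (b), four is the largest eigenvalue bound that ensures stability for all $\rho$. Large square grids approach exactly this value.

### 2.3 Interpretation of $\rho$

Below the threshold, the possible correlation curves are strongly restricted.

**Theorem 3.** *Fix $\Delta\ge2$, and consider ordered graphs with at least one edge and degrees at most $\Delta$. Every sequence of their correlation curves has a subsequence that converges locally uniformly on $[0,\rho_\Delta)$ to a real analytic function. If $G$ has $e$ edges and $T$ triangles, then as $\rho\to0$,*

$$
c_{G,\pi}(\rho)=\rho+\frac{2T}{e}\rho^2+O(\rho^3),\tag{4}
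$$

*where the implied constant depends only on $\Delta$.*

Thus a small $\rho$ is approximately the average neighbor correlation. Triangles produce a second-order error that no ordering can remove. Above the threshold the situation is very different.

**Theorem 4.** *Let $\Delta\ge5$, and let $f:(\rho_\Delta,1)\to[2/\Delta,1]$ be continuous. There is a sequence of connected ordered graphs with degrees at most $\Delta$ whose correlation curves converge to $f$ locally uniformly on $(\rho_\Delta,1)$.*

Letting $\Delta$ grow shows that, with no degree bound, every continuous function from $(0,1)$ to $[0,1]$ is a locally uniform limit of correlation curves. One example is $1-\rho$.

The proper CAR model cannot behave in this way. On a connected graph, the usual Green function identity gives its squared correlations as $E_i(\rho^{T_j})E_j(\rho^{T_i})$, where $T_j$ is the time at which simple random walk hits $j$. These increase with $\rho$.

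### 2.4 Impact of ordering

The graphs in Theorem 4 need not be planar, so we next fix a regular map. Label the cells of the hexagonal tiling by $\mathbb Z^2$, with two cells adjacent when they differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,1)$. Let $H_m$ be the graph on $\{0,\dots,m-1\}^2$. Theorems 1 and 3 apply to all its orderings when $\rho<1/2$.

**Theorem 5.** *Let $f:(1/2,1)\to[1/3,1]$ be continuous. There are orderings $\pi_m$ of $H_m$, not depending on $\rho$, such that $c_{H_m,\pi_m}\to f$ locally uniformly on $(1/2,1)$. They can be chosen so that all but $o(m^2)$ edges have a direction that does not depend on $f$.*

The last assertion contrasts with the locality in Theorem 1. Above the threshold, redirecting a vanishing fraction of the edges can move the limiting average correlation from $1/3$ to $1$. Such a change affects only $o(m^2)$ entries of the precision matrix, whose entries are bounded for fixed $\rho$ and whose diagonal entries are at least one. Its relative size in Frobenius norm therefore tends to zero. Hence closeness in this norm, the criterion in Theorems 5 and 6 of Datta et al. (2019), does not by itself control correlations.

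The proof uses a small corner of the map to produce two independent variables of very large variance. Chains of cycles combine them in a prescribed proportion that depends on $\rho$. One of the variables then spreads along the even rows, and the combination spreads along the odd rows.

## 3 Hexagonal maps with the coordinate ordering

In practice, regions are often sorted by a coordinate. By the *coordinate ordering* of a set of hexagonal cells we mean increasing order of $x+y$. Tied cells are never adjacent. The threshold $1/2$ appears for this ordering too.

**Theorem 6.** *Give $H_m$ the coordinate ordering $\pi$.*

*(a) Let $\rho<1/2$, and let $\gamma\in(0,1)$ solve $\gamma+\gamma^{-1}=\rho^{-1}+2\rho-1$. As $\min(x,y)\to\infty$ and $m\to\infty$ respectively,*

$$
\operatorname{var}(w_{(x,y)})\to\frac{\sigma_3^2}{(1+b_3)^{3/2}(1-3b_3)^{1/2}},\qquad
c_{H_m,\pi}(\rho)\to\frac{2\gamma+b_3(1+2\gamma)}3 .
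$$

*(b) Let $1/2\le\rho<1$. Then $c_{H_m,\pi}(\rho)\to1$. Moreover, for an absolute constant $c_0>0$,*

$$
\operatorname{var}(w_{(x,y)})\ge c_0\,\sigma_3^2\sum_{\ell=1}^{\min(x,y)}s_3^{2\ell}/\ell .\tag{5}
$$

Part (a) is the stationary calculation of Basu and Reinsel (1993) with the DAGAR coefficients, and we include it to complete the curve. At $\rho=0.4$ it gives a variance of about $1.42$ and an average correlation of about $0.61$. The limiting curve runs from zero to one as $\rho$ runs from $0$ to $1/2$. By part (b), it is constant on the rest of the parameter range.

If the shape of the study region may vary, the coordinate ordering also permits arbitrary behavior for an individual pair.

**Theorem 7.** *Let $K\subset(1/2,1)$ be a compact interval, let $\phi:K\to[0,1]$ be continuous, and let $\delta>0$. There is a finite connected set of hexagonal cells, possibly with holes, containing adjacent cells $i,j$ such that under the coordinate ordering*

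$$
\sup_{\rho\in K}|\operatorname{corr}(w_i,w_j)-\phi(\rho)|<\delta .
$$

## 4 Discussion

The exact identities of Datta et al. (2019) have a weaker counterpart for all graphs with degrees at most $\Delta$ and all orderings, provided that $\rho<\rho_\Delta$. Beyond that value, neither bounded variances nor a monotone relation between $\rho$ and correlation holds in this generality. Condition (i) of Theorem 1 gives a check for a particular map that requires one eigenvalue.

These results are compatible with good performance on small maps. Since $s_3\le3/\sqrt8<1.061$, the growth in (5) is slow. The examples in Theorems 4, 5 and 7 are large and specially designed, and we make no claim about posterior inference. We also do not claim that the floors $2/\Delta$ and $1/3$ are the lowest possible. The exact threshold for planar graphs with degree bound $\Delta=5$ or $\Delta\ge7$ is not determined here.

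## Appendix: Proofs

For a centered random variable, $\|\cdot\|$ denotes its standard deviation. Since $B$ is nilpotent,

$$
\operatorname{cov}(w_i,w_j)=\sum_{\ell,\ell'\ge0}\ \sum_z(B^\ell)_{iz}\,\sigma^2_{n(z)}\,(B^{\ell'})_{jz}.\tag{6}
$$

Here $(B^\ell)_{iz}$ is the sum of $\prod_{t<\ell}b_{n(v_t)}$ over the *backward paths* $i=v_0,\dots,v_\ell=z$, where $v_{t+1}\in N(v_t)$.

### A.1 Proof of Theorem 1

In case (i), (2) gives $\theta<1$. For case (ii), put $a=\lfloor\Delta/2\rfloor$ and $a'=\lceil\Delta/2\rceil$. Then $(a-1)(a'-1)=\lfloor(\Delta-2)^2/4\rfloor$ and

$$
1-s_as_{a'}=\frac{(1-\rho^2)\{1-(a-1)(a'-1)\rho^2\}}{\{1+(a-1)\rho^2\}\{1+(a'-1)\rho^2\}},\tag{7}
$$

so again $\theta<1$. We will show that

$$
\Big\{\sum_z(B^\ell)_{iz}^2\Big\}^{1/2}\le C\theta^\ell .\tag{8}
$$

This is clear for $\ell=0$. Fix $i$ and $\ell\ge1$, and let $p_z$ be the sum of $\prod_{t<\ell}n(v_t)^{-1}$ over backward paths from $i$ to $z$. It is the probability of reaching $z$ by $\ell$ uniform choices of a parent, so $\sum_zp_z\le1$.

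*Case (i).* Put $\kappa=\lambda/2$ and $\beta=\kappa\rho^2/(1-\rho^2+\kappa\rho^2)\in(0,1)$. The weighted arithmetic–geometric mean inequality gives

$$
b_n=\frac{b_\kappa}{1-\beta+\beta n/\kappa}\le\theta\,n^{-\beta}\kappa^{-(1-\beta)} .
$$

Let $\vec A_{ij}$ be the indicator that $j\in N(i)$, and put $q_z=\kappa^{-\ell}(\vec A^{\,\ell})_{iz}$. Hölder's inequality over paths gives $(B^\ell)_{iz}\le\theta^\ell p_z^\beta q_z^{1-\beta}$.

The numerical radius $\omega(M)$ of a square matrix is the maximum of $|x^*Mx|$ over complex unit vectors. It satisfies $\|M\|_{\rm op}\le2\omega(M)$ and Berger's power inequality $\omega(M^\ell)\le\omega(M)^\ell$ (see Pearcy, 1966). Since $\vec A$ is nonnegative and $\vec A+\vec A^{\,T}=A$, we have $\omega(\vec A)\le\kappa$. Hence $\|q\|_2\le2$. A second use of Hölder's inequality bounds the left side of (8) by $\theta^\ell\|p\|_2^\beta\|q\|_2^{1-\beta}\le2\theta^\ell$.

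*Case (ii).* For even $\Delta$, apply case (i) with $\lambda=\Delta$. Now let $\Delta=2a+1$. Since $1<b_a/b_{a+1}<(a+1)/a$, there is $\alpha\in(1/2,1)$ with $b_a/b_{a+1}=\{(a+1)/a\}^{2\alpha-1}$.

The quantity $b_nn^\alpha(\Delta-n)^{1-\alpha}$ then takes equal values at $n=a$ and $n=a+1$. Their product is $s_as_{a+1}$, so both equal $\theta$. Thus the concave function

$$
x\mapsto\rho x^\alpha(\Delta-x)^{1-\alpha}-\theta\{1+(x-1)\rho^2\}
$$

vanishes at $a$ and $a+1$, and is nonpositive at every integer in $[0,\Delta]$.

Let $o(v)\le\Delta-n(v)$ be the number of children of $v$. At each interior vertex of a path we obtain $b_{n(v)}\le\theta\,n(v)^{-\alpha}o(v)^{-(1-\alpha)}$. At the ends we use $b_{n(v_0)}\le\rho\le\theta$ and $n(v_0)^\alpha o(v_\ell)^{1-\alpha}\le\Delta$. The weight of a path is therefore at most

$$
\Delta\theta^\ell\Big\{\prod_{t=0}^{\ell-1}n(v_t)^{-1}\Big\}^\alpha\Big\{\prod_{t=1}^{\ell}o(v_t)^{-1}\Big\}^{1-\alpha}.
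$$

For fixed $z$, the second product sums to at most one, because it is the probability of the path under uniform choices of a child. Hölder's inequality gives $(B^\ell)_{iz}\le\Delta\theta^\ell p_z^\alpha$. Since $2\alpha>1$, (8) follows.

*Conclusion.* By (8) and $\sigma_n^2\le1$, the $(\ell,\ell')$ term of (6) lies between $0$ and $C^2\theta^{\ell+\ell'}$. The terms with $\ell+\ell'\ge r$ thus sum to at most

$$
C^2\sum_{t\ge r}(t+1)\theta^t\le C^2(r+1)\theta^r/(1-\theta)^2 .
$$

The terms with $\ell+\ell'<d$ vanish, which proves (3). The terms with $\ell+\ell'<r$ agree for the two orderings, which proves the last assertion. ∎

### A.2 Proof of Theorem 2

(a) Take layers $0,\dots,2r$, each with $a'$ vertices, and order the vertices by layer. Join layers $2j$ and $2j+1$ by an $a$-regular bipartite graph. Join layers $2j+1$ and $2j+2$ completely. The graph is connected and its degrees are at most $a+a'=\Delta$.

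Let $Y_j$ be the mean of $w$ over layer $j$. Averaging (1) twice gives

$$
\operatorname{var}(Y_{2j+2})\ge(s_as_{a'})^2\operatorname{var}(Y_{2j})+\sigma_{a'}^2/a'.
$$

By (7), $s_as_{a'}$ equals one at $\rho_\Delta$ and exceeds one above it. Some vertex in the last layer has variance at least $\operatorname{var}(Y_{2r})$, and the claim follows.

(b) Choose an integer $R\ge2$ with $4+2\cdot3^{-R}\le\lambda$. Take a finite connected 4-regular graph of girth at least $4R+4$, which exists by Erdős and Sachs (1963), and direct its edges along an Euler tour. Choose vertices $p,q$ at distance $2R+2$, and add the arc $p\to q$. Call the resulting digraph $G_0$.

Let $d(x)$ be the undirected distance from $x$ to $\{p,q\}$, and put $h(x)=1+3^{-\min(d(x),R)}$. The sum of $h$ over the neighbors of $x$ is:

- $22/3<4h(x)$ when $d(x)=0$;
- $4h(x)+2\cdot3^{-R}$ when $d(x)=R$;
- $4h(x)$ otherwise.

In every case it is at most $\lambda h(x)$.

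Form a graph $G$ on the pairs $(x,t)$, $0\le t\le r$, by joining $(x,t)$ to $(y,t+1)$ for each arc $x\to y$. Order it by $t$. The positive vector $(x,t)\mapsto h(x)$ satisfies $Ah\le\lambda h$, so $\lambda(G)\le\lambda$.

Each layer of $w$ is obtained from the previous one by a fixed irreducible nonnegative matrix $B_0(\rho)$, plus independent noise. Its row sums are $s_2$, except at $q$, where the sum is $s_3$. At $\rho=1$ it is stochastic, with a positive stationary distribution $\nu$. Its Perron root $\mu(\rho)$ is simple and $s_n'(1)=(2-n)/n$, so $\mu'(1)=-\nu_q/3<0$. Therefore $\mu(\rho)>1$ on some interval $(\rho_0,1)$. The variances in the last layer sum to at least $\|B_0^r\|_F^2\ge\mu^{2r}$, and the layer size does not depend on $r$. ∎

### A.3 Proof of Theorem 3

Fix $\rho_0\in[0,\rho_\Delta)$. Let $\rho_1=\rho_0$ if $\rho_0>0$, and $\rho_1=\rho_\Delta/2$ otherwise. With $\theta$ as in Theorem 1(ii), choose $\eta>0$ such that $(1+\eta)\theta(\rho_1)<1$. On a small complex disc about $\rho_0$ we have

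$$
|b_n(z)|\le(1+\eta)b_n(\rho_1),\qquad|\sigma_n^2(z)|\le2\qquad(1\le n\le\Delta).
$$

By (6) and (8), all covariances extend holomorphically to this disc, with a bound independent of the graph and ordering.

Every variance is at least $\sigma_\Delta^2(\rho_0)$ at the center. By Cauchy's estimates, its real part is at least half that value on a smaller disc, again independent of the graph and ordering. The correlations are holomorphic and uniformly bounded there. Montel's theorem and a diagonal argument prove the first assertion.

Cauchy's estimates at zero give a uniform remainder in (4), so it remains to find the coefficients. We have $b_n=\rho+O(\rho^3)$, while $\sigma_n^2$ and all variances are $1+O(\rho^2)$. For adjacent $i,j$, (6) gives $\operatorname{corr}(w_i,w_j)=\rho+t_{ij}\rho^2+O(\rho^3)$. Here $t_{ij}$ counts the common neighbors that precede at least one of $i$ and $j$. Each triangle contributes to exactly two of its edges. ∎

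### A.4 Lemmas for the constructions

Throughout this subsection, $K\subset(0,1)$ is a compact interval and all degrees are at most a fixed $\Delta\ge3$. All estimates are uniform over $\rho\in K$.

**Lemma 1.** *Let $X$ and $Y$ be disjoint sets such that $X$ and $X\cup Y$ are initial segments of the ordering. Suppose that directed paths within $Y$ have at most $d$ vertices. Put $\Lambda=\Delta/\min K$. For $i\in Y$,*

$$
w_i=\sum_{x\in X}\alpha_{ix}w_x+\eta_i,\qquad\sum_x\alpha_{ix}\le\Lambda^d,\qquad\|\eta_i\|\le\Lambda^d .
$$

*If some directed path from $x$ to $i$ has all its other vertices in $Y$, then $\alpha_{ix}\ge\Lambda^{-d}$. Otherwise $\alpha_{ix}=0$.*

*Proof.* Substitute (1) repeatedly at vertices of $Y$, which takes at most $d$ rounds. Since $s_n\le1/\rho$, we get $\sum_x\alpha_{ix}\le\rho^{-d}$ and $\|\eta_i\|\le d\rho^{-d}$. The lower bound follows from $b_n\ge\rho/\Delta$. ∎

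A *link* is a connected ordered graph whose first vertex, the *input*, and last vertex, the *output*, have degree one. Its *gain* is the (output, input) entry of $(I-B)^{-1}$. The series composition $F*F'$ identifies the output of $F$ with the input of $F'$ and lists $F$ first. Gains multiply under composition. A single edge is a link of gain $\rho$.

For $q\ge2$, the *loop* $L_q$ consists of the following hexagonal cells, in the coordinate ordering:

- $(-1,-1)$, $(0,0)$, $(q,q)$ and $(q+1,q+1)$;
- an upper arm, formed by $(t,t+1)$ for $0\le t<q$;
- a lower arm, formed by $(t,0)$ and $(q,t)$ for $1\le t<q$.

The upper arm has $y-x=1$ and the lower arm has $y-x\le-1$, so they are not adjacent. They are induced paths with $q$ and $2q-2$ cells, each leading from $(0,0)$ to $(q,q)$. Only $(q,q)$ has two parents. The gain of $L_q$ is therefore

$$
\rho^2b_2(\rho^q+\rho^{2q-2})=\rho^{q+3}\,\frac{1+\rho^{q-2}}{1+\rho^2}.\tag{9}
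$$

**Lemma 2.** *Let $\phi:K\to[0,1]$ be continuous and let $\delta>0$. There are series compositions $\Gamma_1,\Gamma_2$ of edges and loops, with gains $g_1,g_2$, such that $\phi_0=g_1/(g_1^2+g_2^2)^{1/2}$ satisfies $|\phi_0-\phi|<\delta$ on $K$.*

*Proof.* Let $\mathcal A$ be the closure in $C(K)$ of the attainable functions $\log(g_2/g_1)$. It is a closed additive group containing $\log\rho$. Put $f_j=\log(1+\rho^j)$. By (9), $\mathcal A$ contains every $f_j-f_2$. Since $f_j\to0$ uniformly, it contains $f_2$, and hence every $f_j$.

The identities

$$
-\log(1-x)=\sum_{t\ge0}\log(1+x^{2^t}),\qquad x=-\sum_{n\ge1}\frac{\mu(n)}n\log(1-x^n),
$$

where $\mu$ is the Möbius function, hold uniformly on compact subsets of $[0,1)$. So for every $J\ge1$, the closed real span of $\{f_j:j\ge J\}$ contains all $\rho^j$ with $j\ge J$. As $0\notin K$, Weierstrass's theorem shows that this span is $C(K)$.

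Rounding the coefficients of a finite combination to integers changes it by at most $\sum_{j\ge J}(\max K)^j$, which tends to zero as $J\to\infty$. Thus $\mathcal A=C(K)$. Finally, approximate $\phi$ by a continuous $\tilde\phi$ with values in $(0,1)$, and approximate $\frac12\log(\tilde\phi^{-2}-1)$ by $\log(g_2/g_1)$. ∎

The rounding step is the classical device for approximation by polynomials with integer coefficients (Pál, 1914). Small graphs that realize prescribed values are also a standard tool in hardness results for partition functions, as in Bezáková et al. (2020).

Now fix $\Gamma_1$ and $\Gamma_2$. Suppose that, for some $c>0$ and all large $m$, we have:

- a link $F$ with $O(m^{4/3})$ vertices and gain at least $\exp(cm^{4/3})$;
- a link $F'$ with $O(m^{7/6})$ vertices and gain $g'\ge\exp(cm^{7/6})$.

The *core* consists of two disjoint chains $F*F'*\Gamma_1$ and $F*F'*\Gamma_2$, followed by a vertex $v$ adjacent to their two outputs. Let $u$ be the output of $F$ in the first chain.

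**Lemma 3.** *Suppose that an ordered graph begins with an induced copy of the core, followed by a set $U$ and then a set $V$. Assume that:*

1. *each vertex of $U$ has a parent, and all its parents lie in $U\cup\{u\}$;*
2. *each vertex of $V$ has a parent in $V\cup\{v\}$, and all its parents lie in $U\cup V\cup\{v\}$;*
3. *directed paths within $U\cup V$ have $O(m)$ vertices.*

*As $m\to\infty$, correlations within $U$ and within $V$ tend to one, and correlations between $U$ and $V$ tend to $\phi_0$. The convergence is uniform over pairs and over $K$.*

*Proof.* Let $\xi_1=w_u$ and $\xi_2$ be the variables at the outputs of the two copies of $F$. They are independent, with a common standard deviation $\tau\ge\exp(cm^{4/3})$. Applying Lemma 1 to each chain gives

$$
w_v=b_2g'(g_1\xi_1+g_2\xi_2)+\eta,\qquad\|\eta\|\le\exp\{O(m^{7/6})\}=o(\tau).
$$

Hence $\operatorname{corr}(w_u,w_v)\to\phi_0$, and $\|w_v\|\ge c'\tau\exp(cm^{7/6})$ for some $c'>0$.

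Now apply Lemma 1 with $X$ the core and $Y=U\cup V$. For $i\in U$, we have $w_i=\alpha_{iu}w_u+\eta_i$, with $\alpha_{iu}\ge e^{-O(m)}$ and $\|\eta_i\|\le e^{O(m)}$. Thus $w_i/\|w_i\|-w_u/\|w_u\|\to0$ in $L^2$.

For $i\in V$, we have $w_i=\alpha_{iv}w_v+\alpha_{iu}w_u+\eta_i$, with $\alpha_{iv}\ge e^{-O(m)}$. The last two terms have total norm at most $e^{O(m)}\tau=o(\alpha_{iv}\|w_v\|)$. Thus $w_i/\|w_i\|-w_v/\|w_v\|\to0$ in $L^2$, and the assertions follow. ∎

### A.5 Proof of Theorem 4

Fix a compact interval $K\subset(\rho_\Delta,1)$. Apply Lemma 2 to $\phi=(\Delta f-2)/(\Delta-2)$.

Take the layered graph from the proof of Theorem 2(a). Add an earlier vertex joined to the whole first layer and a later vertex joined to the whole last layer. Attach a pendant input and output to these two vertices. The resulting link has degrees at most $\Delta$ and gain $\rho^3s_{a'}(s_as_{a'})^r$. Fix $r$ so that this gain is at least two on $K$. Let $F$ and $F'$ consist of $\lceil m^{4/3}\rceil$ and $\lceil m^{7/6}\rceil$ copies in series, and form the core.

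Let $U$ be a comb whose spine is a path of $m$ vertices, attached to $u$ at one end. Each spine vertex carries a tooth, which is a pendant path of $m$ further vertices. List the spine and then the teeth, always moving away from $u$. Attach a second such comb $V$ to $v$. Join the $m^2$ tooth vertices of $U$ to those of $V$ by a $(\Delta-2)$-regular bipartite graph.

All degrees are at most $\Delta$. Every edge between the combs is directed from $U$ to $V$, so Lemma 3 applies. There are $2m^2+O(m)$ edges within the combs, $(\Delta-2)m^2$ between them, and $o(m^2)$ others. The correlation curve therefore tends to $\{2+(\Delta-2)\phi_0\}/\Delta$ uniformly on $K$. This limit is within $\delta$ of $f$. Let $\delta\to0$, let $K$ increase to $(\rho_\Delta,1)$, and take a diagonal sequence. ∎

### A.6 Proof of Theorem 5

Fix a compact interval $K\subset(1/2,1)$. Apply Lemma 2 to $\phi=(3f-1)/2$.

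Call a link a *lattice link* if it is an induced set of hexagonal cells, with the input alone in the leftmost column and the output alone in the rightmost column. Horizontal edges, diagonal edges and loops are lattice links. Adjacent cells differ by at most one in $x$, so lattice links can be composed by translation without creating extra edges.

*An amplifying link.* Let $S$ consist of $\{0,\dots,2r\}^2$ and the cells $(-1,-1)$ and $(2r+1,2r+1)$, in the coordinate ordering. No cell has more than three parents. Counting the paths across the square with $r$ steps of each type bounds its gain below by

$$
\rho^2b_3^{3r}\frac{(3r)!}{(r!)^3}\ge\frac{\rho^2s_3^{3r}}{(3r+1)^2}.
$$

Since $\min_Ks_3>1$, we can fix $r\ge1$ so that this is at least two on $K$.

*Folding.* Apply the lattice symmetry $(x,y)\mapsto(x,x-y)$ to $S$. The input and output of the image lie in the same row, and all its cells are within $2r$ rows of that row. A *pass* consists of $t$ copies in series, and has width $W=(2r+2)t$.

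For odd $P$, put $y_j=(4r+2)j$ for $0\le j<P$, and build $\Phi(t,P)$ as follows.

- For even $j$, place a pass from $(0,y_j)$ to $(W,y_j)$.
- For odd $j$, place a half-turned pass from $(W,y_j)$ to $(0,y_j)$.
- For even $j<P-1$, add the cells $(W+1,y)$ with $y_j<y\le y_{j+1}$.
- For odd $j$, add the cells $(-1,y)$ with $y_j\le y<y_{j+1}$.
- Begin with $(-2,0),(-1,0)$, and end with $(W+1,y_{P-1}),(W+2,y_{P-1})$.

Distinct passes are not adjacent, and columns $0$ and $W$ contain only their ends. The cell $(0,y)$ meets column $-1$ in rows $y-1$ and $y$. The cell $(W,y)$ meets column $W+1$ in rows $y$ and $y+1$. So each end of a pass touches exactly one added cell, and the added cells form mutually nonadjacent induced paths.

Ordered along this route, $\Phi(t,P)$ is a lattice link made of $tP$ copies of $S$ and $O(P)$ edges in series. It has width $O(t)$, height $O(P)$ and gain at least $2^{tP}\rho^{O(P)}$.

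*The core.* Take $t=\lceil m^{2/3}\rceil$ and odd integers $P\sim m^{2/3}$ and $P'\sim m^{1/2}$. Put

$$
F=\Phi(t,P)*(\text{diagonal edge}),\qquad F'=(\text{horizontal edge})*\Phi(t,P').
$$

These links have the required sizes and gains. Place the first chain with its output at $(-1,-1)$. Place a half-turned copy of the second chain with its output at $(1,0)$. Let $v=(0,0)$. The chains lie in $x\le-1$ and $x\ge1$ respectively, so the core is induced. It lies in $|x|,|y|<h$ for an even integer $h=O(m^{2/3})$.

For $z=u$ and for $z=v$, the only core cells in the column of $z$ and the two adjoining columns are $z-(1,1)$, $z$ and $z+(1,0)$. Consequently the vertical ray above $z$ touches the core only at $z$.

*The combs.* Identify $H_m$ with $\{-h,\dots,M\}^2$, where $M=m-h-1$. Write $u=(x_u,y_u)$, and note that $x_u<0$. For $h+2\le y\le M$, call the row segment $\{(x,y):x_u<x<M\}$ a tooth.

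The set $U$ consists of the spine from $(x_u,y_u+1)$ up to $(x_u,M)$, together with the teeth in even rows. List the spine upward, and then each tooth from left to right.

The spine of $V$ runs up from $(0,1)$ to $(0,h+1)$, right to $(M,h+1)$, and up to $(M,M)$. The teeth of $V$ are those in odd rows. List this spine in the stated order, and then each tooth from right to left.

Order the map by listing the core, then $U$, then $V$, and then all remaining cells. The first three sets are disjoint. The observation about rays shows that $U$ touches the core only at $u$, and $V$ only at $v$. Each cell in a comb is adjacent to an earlier cell of that comb or to its root. This verifies conditions 1 and 2 of Lemma 3. Distinct teeth of one comb are not adjacent, so a directed path meets at most one tooth of each comb. This verifies condition 3.

The teeth fill a rectangle containing all but $O(m^{5/3})$ cells. Its horizontal edges lie within $U$ or within $V$, while its vertical and diagonal edges join $U$ to $V$. By Lemma 3, the correlation curve tends to $(1+2\phi_0)/3$ uniformly on $K$. This limit is within $\delta$ of $f$.

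The construction works for every sufficiently large $m$. We can therefore let $\delta\to0$ and $K$ increase to $(1/2,1)$ so slowly that the curves converge to $f$ and $h=o(m)$. Inside the rectangle, even rows point right, odd rows point left, and even rows precede odd rows. These directions do not depend on $f$. ∎

### A.7 Proof of Theorem 6

The models on the $H_m$ are restrictions of one field on the nonnegative quadrant. Put $b=b_3$ and $\mathcal E=\{(1,0),(0,1),(1,1)\}$.

(a) Here $3b<1$. Far from the axes, the short-path terms in (6) agree with those of the stationary causal solution of $w_p=b\sum_{e\in\mathcal E}w_{p-e}+\epsilon_p$. The tails are uniformly small by (8), so the covariances converge to the stationary ones.

The stationary spectral density is $\sigma_3^2|1-bz_1-bz_2(1+z_1)|^{-2}$ on the unit torus. Averaging over $z_2$, with $z_1=e^{i\omega}$, gives the spectral density of a row:

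$$
\frac{\sigma_3^2}{|1-bz_1|^2-b^2|1+z_1|^2}=\frac{\sigma_3^2}{(1+b)(1-b-2b\cos\omega)}.
$$

This is an AR(1) density with the stated variance. Its lag-one correlation $\gamma$ satisfies $\gamma+\gamma^{-1}=(1-b)/b=\rho^{-1}+2\rho-1$. Columns behave in the same way. Taking the covariance of the recursion with $w_{p-(1,1)}$ gives the diagonal correlation $b(1+2\gamma)$.

(b) For $1\le\ell\le\min(x,y)$, row $(x,y)$ of $B^\ell$ is $s_3^\ell$ times the distribution of a random walk with $\ell$ steps chosen uniformly from $-\mathcal E$. By Chebyshev's inequality, half of this distribution lies on $O(\ell)$ cells. Its sum of squares is thus at least $c_0/\ell$. Keeping the terms with $\ell=\ell'$ in (6) proves (5). Since $s_3\ge1$, this lower bound diverges as $\min(x,y)\to\infty$.

For the correlations, choose a cell $o_m$ uniformly from $H_m$. Conditionally on $o_m$, define

$$
Z_m(p,q)=\frac{\operatorname{cov}(w_{o_m+p},w_{o_m+q})}{\operatorname{var}(w_{o_m})},\qquad p,q\in\mathbb Z^2.
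$$

Set this equal to one if either cell is outside the quadrant, an event of vanishing probability.

For $e=(1,0)$ or $(0,1)$, we have $\log Z_m(e,e)\ge2\log b$, because all covariances are nonnegative. The expectation of $\log Z_m(e,e)$ telescopes along rows or columns. It is $O(1)$, since the variances lie between $\sigma_3^2$ and $\exp\{O(m)\}$ by Lemma 1. Hence these logarithms are tight.

A fixed shift changes the law of $o_m$ by $o(1)$ in total variation. It follows that $\log Z_m(p,p)$ is tight for every $p$, and by Cauchy–Schwarz the whole array is tight. Let $Z$ be any subsequential limit in distribution. Then $Z(0,0)=1$, $Z(p,p)>0$, and $0\le Z(p,q)\le\{Z(p,p)Z(q,q)\}^{1/2}$.

Away from the axes, (1) gives

$$
\Big|Z_m(p,q)-b\sum_{e\in\mathcal E}Z_m(p-e,q)\Big|\le\Big\{\frac{Z_m(q,q)}{\operatorname{var}(w_{o_m})}\Big\}^{1/2},
$$

which tends to zero in probability by (5). So $Z$ satisfies the noiseless recursion in each of its two arguments.

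We use the following theorem of Choquet and Deny (1960) and Deny (1960). If a finitely supported nonnegative measure $\mu$ on $\mathbb Z^n$ has support generating that group, then every nonnegative solution of $h=\mu*h$ is a mixture of real exponentials. Applied on $\mathbb Z^4$ to the average of the two recursions, it gives, for almost every realization,

$$
Z(p,q)=\int\exp(\xi\cdot p+\zeta\cdot q)\,d\nu(\xi,\zeta)
$$

for a probability measure $\nu$.

For $e=(1,0)$ or $(0,1)$, Cauchy–Schwarz in this integral gives $Z(2e,2e)/Z(e,e)\ge Z(e,e)$. The two sides have the same distribution, by the asymptotic shift invariance of $o_m$. They are therefore equal almost surely. Equality forces $(\xi+\zeta)\cdot e$ to be constant $\nu$-almost everywhere. Thus $\xi+\zeta=2\chi$ for some vector $\chi$, and $Z(p,p)=\exp(2\chi\cdot p)$.

Now $Z(\pm p,0)\le\exp(\pm\chi\cdot p)$ gives $\int\cosh\{(\xi-\chi)\cdot p\}\,d\nu\le1$ for every $p$. Hence $\xi=\chi$ almost everywhere, and $Z(p,0)=Z(p,p)^{1/2}$. Since this holds for every subsequential limit, the correlation between $w_{o_m}$ and each of its neighbors tends to one in probability. Bounded convergence completes the proof. ∎

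### A.8 Proof of Theorem 7

Take $\Gamma_1,\Gamma_2$ from Lemma 2 with error $\delta/2$, and draw their single edges diagonally. Take the unreflected link $S$ from Section A.6, and let $S^{*t}$ denote $t$ copies in series. Each piece of $S^{*t}*\Gamma_j$ has the same value of $y-x$ at its input and output. Over the whole chain, $y-x$ therefore differs from its output value by at most some integer $h\ge1$ independent of $t$ and $j$.

Append $h$ horizontal edges to each chain, and translate its output to $(-1,0)$. All its cells then satisfy $y-x\ge1$. Reflect the second chain in the line $y=x$, so that its cells satisfy $y-x\le-1$. The two chains are not adjacent. Add $v=(0,0)$, whose only neighbors are their outputs. The resulting set is connected, and the coordinate ordering gives every edge its intended direction.

The variables $\xi_1,\xi_2$ at the outputs of the two copies of $S^{*t}$ are independent, with a common standard deviation of at least $2^t$. Lemma 1 gives

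$$
w_{(-1,0)}=\rho^hg_1\xi_1+\eta,\qquad w_v=b_2\rho^h(g_1\xi_1+g_2\xi_2)+\eta',
$$

where $\|\eta\|$ and $\|\eta'\|$ are bounded uniformly in $t$ and $\rho\in K$. The correlation of these adjacent cells tends to $\phi_0$ uniformly on $K$, so any sufficiently large $t$ proves the theorem. ∎
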